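# Consistency of Nearest Neighbors with Learned Bregman Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest neighbor classifiers are often run with a divergence fitted to the training labels, a situation that Stone's consistency theorem does not cover. We study it for Bregman divergences on $\mathbb R^d$. Suppose the features have a density, the query is the first argument of the divergence, and $\log n\ll k\ll n$. We prove that the $k$-nearest neighbor rule is then consistent whenever its neighbors approach the query. The guarantee holds simultaneously for all strictly convex generators, however they are fitted. With the query as the second argument, the same holds for bounded densities. Counterexamples in the plane show that neither density assumption can be dropped, even for a fixed generator. We then settle the open question of whether the large margin nearest neighbor classifier (LMNN) is universally consistent. It is consistent for every distribution with bounded support, and it fails on noiseless distributions with arbitrarily light tails.

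## 1 Introduction

The accuracy of a nearest neighbor classifier depends on how nearness is measured, and it is common to learn this measure from the labeled data. Examples include Mahalanobis distances fitted by LMNN (Weinberger and Saul, 2009), Bregman divergences with piecewise linear generators (Siahkamari et al., 2020), and divergences parameterized by neural networks (Cilingir et al., 2020).

A convex *generator* $\phi$ with a choice of subgradients $\phi'$ defines tangent planes and a divergence,

$$\ell_y(x)=\phi(y)+\langle\phi'(y),x-y\rangle,\qquad D_\phi(x,y)=\phi(x)-\ell_y(x).\tag{1}$$

Quadratic generators give Mahalanobis distances, and negative entropy gives the Kullback–Leibler divergence. Since $D_\phi$ is asymmetric, there are two nearest neighbor rules. Given a query $x$, the *query-first* rule ranks the training points by $D_\phi(x,X_i)$, and the *query-second* rule ranks them by $D_\phi(X_i,x)$.

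For the Euclidean distance, Stone (1977) proved universal consistency: if $k\to\infty$ and $k/n\to0$, the error tends to the Bayes error for every distribution. His proof uses two facts. The neighbors are chosen without looking at the labels, and no point is a neighbor of more than $O(k)$ others. The first fails for a learned divergence, and the second fails for general Bregman divergences. Even the quadratic case is unresolved. Pestov (2025) records the universal consistency of variable metric rules such as LMNN as an open question.

We determine when these rules are consistent. Call a rule *local* if its neighbors approach the query in the Euclidean sense. Our results are as follows.

| Rule | Consistent | Can be inconsistent |
|---|---|---|
| Query-first, local | for every density and every learned generator | without a density, for a fixed generator |
| Query-second, local | for every bounded density and every learned generator | for an unbounded density and a fixed generator |
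| LMNN | for every distribution with bounded support | for arbitrarily light tails |

The positive results in the first two rows assume $k/\log n\to\infty$. They place no bound on the curvature, the Lipschitz constant or the number of parameters of the generator.

The main observation is that convexity alone prevents overfitting. A strictly convex generator satisfies

$$\ell_y(y)>\ell_z(y)\qquad\text{for all }y\ne z.\tag{2}$$

On the sample, the weak forms of these inequalities are the constraints of the programs that fit piecewise linear generators (Siahkamari et al., 2020; 2022). We show that they force most neighbor sets to be close to sets of simple shape, on which the label noise averages out.

**Notation.** We write $\|x\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, $|A|$ for volume, $\#A$ for cardinality, and $t^+=\max\{t,0\}$. The dimension $d$ is fixed. Throughout, $k=k_n\to\infty$ and $k/n\to0$. "With high probability" (w.h.p.) means on an event whose probability tends to one.

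### 1.1 Connections to Existing Results

For a fixed metric, universal consistency is governed by the differentiation of measures and by Nagata dimension (Preiss, 1983; Cérou and Guyader, 2006; Collins et al., 2020; Pestov, 2025). Bregman divergences lack symmetry and the triangle inequality, so this theory does not apply to them. Its counterexamples place a heavy point next to many light branches, and our Theorem 2 realizes that pattern in the plane.

Several data-dependent distances are known to be consistent. Devroye et al. (1996, Chapter 26) select a linear map by minimizing an estimate of the classification error. Biau et al. (2012) use an affine invariant distance that ignores the labels. Hatko (2015) treats random norms from a bounded family, chosen independently of the sample or by sample splitting. These results do not cover the minimizer of the LMNN loss, or a nonparametric generator fitted to the labels that then vote.

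Bregman neighbor search and its tangent plane geometry are studied by Cayton (2008) and Boissonnat et al. (2010). Siahkamari et al. (2020) bound the generalization error of the loss used to fit a generator, which does not compare the classifier with the Bayes rule.

Our proofs borrow several ideas. Counting the planes that cut a polytope by inspecting its vertices is standard in geometric sampling (Clarkson and Shor, 1989). Lemma 3 is an engulfing argument of the kind used for caps of convex bodies (Ewald et al., 1970) and for sections of convex functions (Caffarelli and Gutiérrez, 1996). Lemma 1 is a local version of the uniform law for convex sets (Ranga Rao, 1962). Combining Stone's lemma with concentration follows Devroye et al. (1994).

## 2 Nearest Neighbors with an Arbitrary Convex Generator

Let $(X_i,Y_i)_{i\le n}$ be i.i.d., with $X_i\sim\mu$ and finitely many labels. Fix an open convex set $\Omega\subseteq\mathbb R^d$ with $\mu(\Omega)=1$. In this section a generator is a strictly convex function $\phi:\Omega\to\mathbb R$ together with a Borel selection of subgradients.

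Let $\Delta(x,y)$ equal $D_\phi(x,y)$ for the query-first rule and $D_\phi(y,x)$ for the query-second rule. Let $N(x)$ index the $k$ smallest values of $\Delta(x,X_i)$, with ties broken by index. For a given class, put

$$\eta(x)=\Pr(Y\text{ is in the class}\mid X=x),\qquad \eta_n(x)=\frac1k\,\#\{i\in N(x):Y_i\text{ is in the class}\}.$$

The excess error of the plurality vote is at most the sum over classes of $\int|\eta_n-\eta|\,d\mu$. We prove consistency by showing that each of these integrals tends to zero in probability.

Some condition on a learned generator is needed, since a nearly degenerate quadratic can ignore an informative coordinate. We use only

$$\Lambda_n(\phi)=\int\frac1k\sum_{i\in N(x)}\min\{1,\|X_i-x\|\}\,d\mu(x),$$

and call a data-dependent sequence $\phi_n$ *local* if $\Lambda_n(\phi_n)\to0$ in probability.

### 2.1 Analysis

**Theorem 1.** *Let $k/\log n\to\infty$, and let $\mu$ have a density. For the query-second rule, assume also that the density is bounded. For every $\epsilon>0$ there is $\delta>0$ such that, w.h.p., simultaneously for all generators $\phi$,*

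$$\Lambda_n(\phi)\le\delta\quad\Longrightarrow\quad\int|\eta_n-\eta|\,d\mu\le\epsilon.$$

*In particular, every local sequence of generators is consistent, however it depends on the labeled sample.*

**Corollary 1.** *Under the assumptions of Theorem 1, the following are consistent.*

1. *Every fixed generator.*
2. *Every sequence $\phi_n=\psi_n+\lambda_n\|\cdot\|^2$, where $\psi_n$ is a data-dependent convex $L_n$-Lipschitz function on $\mathbb R^d$, $\lambda_n>0$, and $(L_n/\lambda_n)(k/n)^{1/d}\to0$ in probability.*

Thus any method that fits a max-affine generator becomes consistent after adding a quadratic term of vanishing relative weight.

The main difficulty lies in the query-first rule. Its neighborhoods are only star-shaped, and a star-shaped set can pick out an arbitrary subset of the sample. We first show that the queries served by any one point fill a convex hull of volume $O(k/n)$. It follows that the ranking barely changes on a parallelotope around a typical query. By (2), the neighborhood is then nearly star-shaped about that entire parallelotope, and such sets obey a uniform law of large numbers. The proofs are in Appendices A.1–A.3.

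### 2.2 The Density Assumptions Are Needed

**Theorem 2.** *For every sequence $k_n$, there are examples in $\mathbb R^2$ with Bayes error zero in which the expected error has limit superior at least $1/2$:*

1. *for the query-second rule, with a fixed strictly convex $C^\infty$ generator and a feature distribution that has a density;*
2. *for the query-first rule, with a fixed strictly convex $C^1$ generator.*

Fixed generators are always local, by Appendix A.3. So Stone's theorem fails for Bregman divergences, and the order of the arguments decides whether a density is enough to restore it. The construction is in Appendix A.4.

## 3 Large Margin Nearest Neighbors

For a positive semidefinite matrix $M$, let $d_M(x,y)=(x-y)^\top M(x-y)$. Write $i\to j$ if $j$ is a *target* of $i$, that is, one of the $k$ other points with the same label that are nearest to $X_i$ in Euclidean distance. Ties among targets are arbitrary. For a fixed weight $\alpha>0$, LMNN minimizes

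$$\mathcal L(M)=\sum_{i\to j}d_M(X_i,X_j)+\alpha\sum_{i\to j}\ \sum_{l:\,Y_l\ne Y_i}\big(1+d_M(X_i,X_j)-d_M(X_i,X_l)\big)^+.\tag{3}$$

We allow any measurable choice $\hat M\succeq0$ with $\mathcal L(\hat M)\le\inf_{M\succeq0}\mathcal L(M)+1$. The classifier is the $k$-nearest neighbor rule for $d_{\hat M}$.

Here $\mu$ may have atoms and $\hat M$ may be singular, so we use the usual randomized tie-breaking. Each point, including the query, receives an independent uniform key in $[0,1]$. A tie goes to the point whose key is closer to that of the query.

**Theorem 3.** *LMNN is consistent for every distribution whose features have bounded support.*

**Theorem 4.** *For every sequence $k_n$, every $\alpha>0$ and every nonincreasing $\tau:[0,\infty)\to(0,1]$, there is a distribution on $\mathbb R^2\times\{0,1\}$ with Bayes error zero and*

$$\Pr(\|X\|>t)\le\tau(t)\qquad(t\ge2),$$

*on which the expected error of LMNN has limit superior at least $1/4$.*

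**Corollary 2.** *LMNN is not universally consistent, even among sub-Gaussian distributions. It becomes universally consistent if the features are first mapped by $x\mapsto x/(1+\|x\|)$.*

The second claim holds because the map is a homeomorphism onto a bounded set and so preserves the Bayes error.

Theorem 3 needs neither a density nor $k/\log n\to\infty$, and we never bound the condition number of $\hat M$. Instead we compare $\hat M$ with $\hat M+I$. The comparison shows that few neighbors are both far away and differently labeled, and that is enough for consistency. In Theorem 4, about $k/2$ remote points make it too expensive to use the one informative coordinate. The proofs are in Appendices A.5 and A.6.

## 4 Conclusion

We gave conditions under which nearest neighbor rules with learned Bregman divergences are consistent, and showed that the distributional conditions cannot be dropped. We also answered the universal consistency question for LMNN. We do not know whether $k/\log n\to\infty$ can be weakened to $k\to\infty$ in Theorem 1, and we have not studied rates.

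## Appendix A: Derivations

We use two classical facts about a convex body $C\subset\mathbb R^d$. Some affine image of $C$ lies between $\mathbb B$ and $d\mathbb B$ (John's theorem). If the centroid of $C$ is $0$, then $-C\subseteq dC$.

### A.1 A Uniform Law of Large Numbers

Call a measurable set *$K$-round* if it is an invertible affine image of a set $U_0\subseteq K\mathbb B$ that is star-shaped about every point of $\mathbb B$. Bounded convex sets of positive volume are $2d$-round.

**Lemma 1.** *Let $(Z_i,W_i)$ be i.i.d., where $W_i\in\{0,1\}$ and $Z_i$ has a bounded density on a cube $Q$. Fix $K$, and let $k/\log n\to\infty$. For every $\epsilon>0$, w.h.p. every convex or $K$-round set $U\subseteq Q$ satisfies*

$$\Big|\sum_{i\le n}W_i1_U(Z_i)-n\,\mathbb E\,W_11_U(Z_1)\Big|\le\epsilon\,(n|U|+k).$$

*Proof.* We may assume $K\ge2d$. First let $|U|\ge1/n$, and write $U=A(U_0)$ as in the definition. The coefficients of $A$ are bounded, because $A(\mathbb B)\subseteq Q$. Its determinant is at least of order $1/n$ in absolute value, so the inverse of its linear part has norm $O(n)$. Round the coefficients to multiples of $n^{-2}$ to obtain $\tilde A$. Both $A^{-1}\tilde A$ and $\tilde A^{-1}A$ are then within $O(1/n)$ of the identity on bounded sets.

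Fix a small $s>0$ and a grid of cubes of diameter $s/2$. Let $V^-$ be the union of the cubes that meet $(1-s)U_0$, and let $V^+$ be the union of those that meet $U_0+(s/2)\mathbb B$. Star-shapedness gives $(1-s)U_0+s\mathbb B\subseteq U_0$. Hence, for large $n$,

$$\tilde AV^-\subseteq U\subseteq\tilde AV^+,\qquad (1-s)U_0\subseteq V^-,\qquad V^+\subseteq(1-s)^{-1}U_0.$$

The two brackets therefore differ in volume by $O(s)|U|$.

There are boundedly many possible sets $V^\pm$ and polynomially many maps $\tilde A$. By Bernstein's inequality and a union bound, w.h.p. the deviation on every set $V=Q\cap\tilde AV^\pm$ is at most $sn|V|+O_s(\log n)$. By monotonicity, the deviation on $U$ is at most $O(s)n|U|+O_s(\log n)$. Take $s$ small and use $\log n=o(k)$.

If $|U|<1/n$, then $U$ lies in a convex subset of $Q$ of volume $K^d/n$. By the first case, the sum and its expectation are both $o(k)$. ∎

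### A.2 Proof of Theorem 1

The statement is uniform in $\phi$, so we may replace each label by the indicator of the given class. We first prove three lemmas for a uniform sample in a cube, and then reduce to that case.

Fix a closed cube $Q\subset\Omega$. Consider an i.i.d. sample of size $n$ whose density equals a constant $p_Q>0$ on $Q$ and whose regression function equals a constant $\eta_Q$ there. Let $Z$ be the set of its points in $Q$, with labels $Y_z$, and put $v=k/(np_Q)$.

Fix $K$ and $\theta>0$. By Lemma 1, w.h.p. we have $2k\le\#Z\le2np_Q|Q|$, and for $j\in\{2,2d+2\}$ every convex or $K$-round $U\subseteq Q$ satisfies

$$\#(Z\cap U)\le jk\quad\Longrightarrow\quad |U|\le(j+1)v\quad\text{and}\quad\Big|\sum_{z\in Z\cap U}(Y_z-\eta_Q)\Big|\le\theta k.\tag{4}$$

This event does not involve $\phi$. Lemmas 2–4 hold on it for every generator.

For $x\in Q$, let $N_Q(x)$ consist of the $k$ nearest points of $Z$. Let $t(x)$ be the $2k$-th smallest value of $\Delta(x,z)$ over $z\in Z$, and put

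$$S(x)=\{y\in Q:\Delta(x,y)\le t(x)\}.$$

**Lemma 2 (query-first rule).** *For $y\in Q$, let $R_y=\{x\in Q:y\in S(x)\}$.*

1. *If $T$ is the convex hull of $L$ points of $R_y$, then fewer than $2kL$ points $z\in Z$ have $\ell_z>\ell_y$ somewhere on $T$.*
2. *We have $|\operatorname{conv}R_y|\le C_dv$, where $C_d=(2d+3)d^d$.*

*Proof.* By (1), $x\in R_y$ exactly when fewer than $2k$ points $z$ have $\ell_z(x)>\ell_y(x)$. In particular, $R_y$ is compact. An affine function that is positive somewhere on $T$ is positive at one of the $L$ points. This proves the first claim.

For the second, we may assume that $R_y$ is not contained in a hyperplane. Let $T$ be a simplex of largest volume with vertices in $R_y$. By (2), each $z\in Z\cap T$ other than $y$ has $\ell_z>\ell_y$ at the point $z\in T$. So $\#(Z\cap T)\le(2d+2)k$, and (4) gives $|T|\le(2d+3)v$.

By maximality, all barycentric coordinates of a point of $R_y$ with respect to $T$ are at most $1$. These inequalities define a simplex of volume $d^d|T|$. ∎

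**Lemma 3 (query-second rule).** *Each $S(x)$ is a convex body of volume at most $3v$. For $0<s<1/(d+1)$, let $S_s(x)$ be $S(x)$ shrunk about its centroid by the factor $1-(d+1)s$. Then, for every $y$,*

$$|\{x\in Q:y\in S_s(x)\}|\le3(4/s)^dv.$$

*Proof.* The function $D_\phi(\cdot,x)$ is convex and vanishes at $x$, and $t(x)>0$. The convex set $\{y\in Q:D_\phi(y,x)<t(x)\}$ has the same volume as $S(x)$ and contains fewer than $2k$ points of $Z$. So (4) gives the first claim.

Let $R=\{x\in Q:y\in S_s(x)\}$, assumed nonempty. The function $t$ is bounded on $Q$, so we can choose $x\in R$ with $t(x')\le2t(x)$ for all $x'\in R$. Fix $x'\in R$. Since $x'\in S(x')$, the centroid inclusion gives

$$y'=(1+s)y-sx'\in S(x').$$

The function $a=D_\phi(\cdot,x)-D_\phi(\cdot,x')$ is affine, with $a(y)\le t(x)$ and $a(y')\ge-t(x')$. Therefore

$$D_\phi(x',x)=a(x')=\frac{(1+s)a(y)-a(y')}{s}\le\frac{4t(x)}s.$$

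By convexity, $x+(s/4)(x'-x)\in S(x)$. Thus $R$ lies in a copy of $S(x)$ dilated by $4/s$. ∎

**Lemma 4 (both rules).** *Let $0<\theta<1/4$, and let $K=K(\theta,d)$ and $n$ be large enough. Outside a subset of $Q$ of volume at most $4\theta|Q|$,*

$$\Big|\frac1k\sum_{z\in N_Q(x)}Y_z-\eta_Q\Big|\le4\theta.$$

*Proof.* For the query-second rule, strict convexity of $D_\phi(\cdot,x)$ gives $Z\cap\operatorname{conv}N_Q(x)=N_Q(x)$, and (4) applies directly. The rest of the proof concerns the query-first rule.

*Step 1: rankings are stable.* Let $z\in Z$ and $x\in R_z$. Call the pair $(z,x)$ *good* if there is a parallelotope $P$ with $x\in P\subseteq Q$ and $|P|\ge cv$ such that at most $\theta k$ of the functions $\ell_w-\ell_z$, $w\in Z\setminus\{z\}$, vanish somewhere on $P$. We claim that, for a suitable $c=c(\theta,d)>0$,

$$|\{x\in R_z:(z,x)\text{ is not good}\}|\le\theta^2v.\tag{5}$$

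Let $H=\operatorname{conv}R_z$. There is nothing to prove if $|H|\le\theta^2v$. Otherwise, use affine coordinates in which $\mathbb B\subseteq H\subseteq d\mathbb B$. Let $T$ be the convex hull of a $\sigma$-net of $R_z$ with $L\le(1+2d/\sigma)^d$ points. Then $H\subseteq T+\sigma H$, and comparing support functions gives $(1-\sigma)H\subseteq T$.

Take a grid of closed cubes of side $\rho$. The cubes in the interior of $T$ cover all but an $O_d(\sigma+\rho)$ fraction of $H$.

By (2), $\ell_w-\ell_z$ is not identically zero. If it vanishes in the interior of $T$, it is positive somewhere on $T$. By Lemma 2, fewer than $2kL$ of the zero sets therefore meet these cubes. Each is a hyperplane and meets cubes of total volume $O_d(\rho)$. So the cubes met more than $\theta k$ times make up an $O_d(\rho L/\theta)$ fraction of $H$.

Choose $\sigma$ and then $\rho$ so that the two fractions sum to at most $\theta^2/C_d$. In the original coordinates $\theta^2v<|H|\le C_dv$, and each remaining cube is a parallelotope of volume at least $(\rho/2d)^d\theta^2v$. This proves (5).

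*Step 2: most queries have a good pivot.* Summed over $z$, the volumes in (5) total at most $2\theta^2k|Q|$. Hence, outside a set of volume $4\theta|Q|$, a query $x$ belongs to at most $\theta k/2$ pairs that are not good. Discard also the null set on which two of the planes agree.

For any remaining $x$, the points $z$ in positions $k+1,\dots,k+\lfloor\theta k\rfloor$ of its ranking all have $x\in R_z$. One of them forms a good pair with $x$. Fix this $z$ and its parallelotope $P$.

*Step 3: the neighbors nearly form a round set.* Define

$$I=\{w\in Z:\ell_w>\ell_z\text{ on }P\},\qquad J=\{w\in Z:\ell_w<\ell_z\text{ on }P\},\qquad U=\bigcup_{w\in I}\operatorname{conv}(P\cup\{w\}).$$

At most $\theta k+1$ points of $Z$ lie outside $I\cup J$.

The set $U$ contains $I$, and it contains no point of $J$. Indeed, let $w\in I$ and $w'\in J$. The affine function $\ell_{w'}-\ell_w$ is negative on $P$, and by (2) it is negative at $w$ and positive at $w'$. So $w'\notin\operatorname{conv}(P\cup\{w\})$.

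The set of points that precede $z$ in the ranking at $x$ also contains $I$ and avoids $J$. It consists of $N_Q(x)$ and at most $\theta k$ other points. Therefore $Z\cap U$ and $N_Q(x)$ differ in at most $2\theta k+1\le3\theta k$ points. In particular, $\#(Z\cap U)\le2k$.

By the convex case of (4), each $\operatorname{conv}(P\cup\{w\})$ with $w\in I$ has volume at most $3v\le3|P|/c$. In coordinates where $P=[-1,1]^d$, this bounds $\|w\|$ by a constant depending only on $c$ and $d$. Also, $U$ is a union of convex sets containing $P$, so it is star-shaped about every point of $P$. Hence $U$ is $K$-round. Applying (4) to $U$ bounds $|\sum_{w\in N_Q(x)}(Y_w-\eta_Q)|$ by $\theta k+3\theta k$. ∎

We now combine the lemmas.

*Proof of Theorem 1.* Let $p$ be the density and fix $0<\epsilon<1/4$. We bound the error by an absolute constant times $\epsilon$.

*Constants.* Choose $p_0>0$ with $\mu\{p<2p_0\}\le\epsilon$. For the query-first rule, put $C=C_d$. For the query-second rule, choose $s$ so that

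$$6d(d+1)s\,\|p\|_\infty/p_0\le\epsilon/4,$$

and put $C=3(4/s)^d$. In both cases let $\beta=\epsilon^2/(4C)$.

*A piecewise uniform sample.* Choose finitely many closed cubes in $\Omega$, with disjoint interiors, that cover all but $\epsilon$ of $\mu$. On each cube, replace $p\eta$ and $p(1-\eta)$ by their averages. This defines a new law, with feature distribution $\mu'$, density $p'$ and regression function $\eta'$. If the cubes are small enough, the two joint densities are within $\beta$ in $L^1$. Then

$$\|p-p'\|_1\le\beta,\qquad\int|\eta-\eta'|\,d\mu\le2\beta.$$

Retain the cubes on which $p'\ge p_0$. The others have total $\mu$-mass at most $\epsilon+2\beta$.

Couple the data with an i.i.d. sample $(X_i',Y_i')$ from the new law, so that each pair disagrees with probability at most $\beta/2$. Let $E$ be the set of points $X_i$ and $X_i'$ with disagreeing indices. W.h.p., $\#E\le2\beta n$. In each retained cube, apply Lemmas 2–4 to the new sample with $\theta=\epsilon$.

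*Few disagreements reach a typical query.* For the query-first rule, Lemma 2 gives

$$\sum_Qp_Q\int_Q\#(E\cap S(x))\,dx\le C\,\frac kn\,\#E\le\frac{\epsilon^2k}2.$$

For the query-second rule, Lemma 3 gives the same bound with $S_s(x)$ in place of $S(x)$. The remainder $S(x)\setminus S_s(x)$ is a difference of nested convex sets and has volume at most $3d(d+1)sv$. Both samples have density at most $\|p\|_\infty$. By Lemma 1 and the choice of $s$, the remainder contains at most $\epsilon k/4+o(k)$ of their points, uniformly in $x$ and $\phi$.

For either rule, Markov's inequality now shows that

$$\#(E\cap S(x))\le\epsilon k\tag{6}$$

on the retained cubes, outside a set of $\mu'$-mass $\epsilon$.

*Locality.* Choose $0<\rho\le1$ so that the points within distance $\rho$ of a cube boundary have $\mu$-mass at most $\epsilon$, and set $\delta=\rho\epsilon^2$. Suppose $\Lambda_n(\phi)\le\delta$. By Markov's inequality, outside a further set of $\mu$-mass $2\epsilon$, at most $\epsilon k$ neighbors of $x$ lie outside its cube $Q$.

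*Comparing the two votes.* Let $x\in Q$ avoid all the exceptional sets, including that of Lemma 4. Let $G$ be the set of agreeing indices whose points lie in $Q$.

By (6), $S(x)$ contains at least $k$ points indexed by $G$. So every neighbor of $x$ in the original sample that lies in $Q$ also lies in $S(x)$. It follows that all but $2\epsilon k$ indices of $N(x)$ belong to $G$. By (6), the same is true of the indices of $N_Q(x)$.

Both sets meet $G$ in an initial segment of the same ordering, so they share at least $(1-2\epsilon)k$ indices of $G$. With Lemma 4, this gives $|\eta_n(x)-\eta'(x)|\le6\epsilon$.

The exceptional sets have total $\mu$-mass $O(\epsilon)$, and $\int|\eta-\eta'|\,d\mu\le2\beta$. None of the probabilistic events used depends on $\phi$. ∎

### A.3 Proof of Corollary 1

Let $r_n(x)$ be the Euclidean distance from $x$ to its $k$-th nearest sample point. For $x$ in the support of $\mu$, we have $r_n(x)\to0$ in probability. By dominated convergence, it is enough to show that the neighbors of $\mu$-almost every $x$ approach $x$ in probability.

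A fixed $\phi$ is Lipschitz near $x$, so the $k$-th smallest value of $\Delta(x,X_i)$ tends to zero. In either order of the arguments,

$$\Delta(x,y)\ge\phi(x)+\phi(y)-2\phi\big(\tfrac{x+y}2\big).$$

The right side is continuous, positive for $y\ne x$, and nondecreasing along rays from $x$. It is therefore bounded away from zero outside any ball around $x$. This proves locality, for any $\mu$.

For the second claim,

$$\lambda_n\|x-y\|^2\le\Delta(x,y)\le2L_n\|x-y\|+\lambda_n\|x-y\|^2.$$

So every neighbor satisfies $\|X_i-x\|^2\le2(L_n/\lambda_n)r_n(x)+r_n(x)^2$. At a Lebesgue point with $p(x)>0$, we have $r_n(x)=O_P((k/n)^{1/d})$, and the bound tends to zero. ∎

### A.4 Proof of Theorem 2

We build the generator from cones with many thin facets, and put a small mass of label 1 at each apex.

*Construction.* Start with $A_0=[0,1]^2$. At stage $j\ge1$, the set $A_{j-1}$ is a finite union of disjoint convex bodies, called pieces. Each of the following steps discards area at most $2^{-j-3}$.

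1. Nearly cover $A_{j-1}$ by finitely many disjoint closed discs of radius at most $1/j$, each interior to a piece. Let $m_j$ be their number. Choose $n_j>n_{j-1}$ so that $h_j=k_{n_j}/n_j$ satisfies $2m_jh_j\le2^{-j-1}$.

2. For a disc with center $c$ and radius $r$, and for each of $J$ equally spaced unit vectors $u$, put
$$a_{c,u}(x)=\|x\|^2-\|x-c\|^2+r\langle u,x-c\rangle.$$
This function is affine, and it is less than $\|x\|^2$ outside the disc. Let $g_j$ be the maximum of $\|x\|^2$ and all the $a_{c,u}$. The facet $\{g_j=a_{c,u}\}$ is convex, contains $c$, and lies in a sector of the disc of angle $2\pi/J$. The facets of a disc cover the concentric disc of radius $r\cos(\pi/J)$. Take $J$ so large that the facets nearly cover the discs and each has area at most $h_j/8$. Then choose $t_j>0$ such that
$$|\{g_j-a_{c,u}\le t_j\}|\le h_j/4\qquad\text{for all }c,u.$$

3. Let $\psi_j$ be the convolution of $g_j$ with a smooth radial probability kernel of radius $\sigma\le1/j$. It is convex, and $\psi_j\ge g_j$. Let $A_j$ consist of the points whose disc of radius $2\sigma$ lies in a facet. Near each piece of $A_j$, the function $\psi_j$ equals the corresponding $a_{c,u}$. Let $O_c$ be the disc of radius $\sigma$ about $c$, which misses $A_j$. Take $\sigma$ so small that $A_j$ nearly covers the facets, each $O_c$ lies in its disc, and $\psi_j-a_{c,u}\le t_j/2$ on $O_c$.

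The set $A=\bigcap_jA_j$ has area at least $1/2$. We have $0\le\psi_j-\|\cdot\|^2\le2/j^2$. So the $\psi_j$ are uniformly Lipschitz on the unit square, and $D_{\psi_j}\le C$ there for an absolute constant $C$.

Put $\phi=\sum_j\epsilon_j\psi_j$. Choose the weights $\epsilon_j>0$ to decrease so fast that the series converges in $C^\infty$ on compact sets and

$$C\sum_{i>j}\epsilon_i\le\epsilon_jt_j/2.$$

If $\phi$ were affine on a segment, then every $\psi_j$ would be too, and so would their limit $\|\cdot\|^2$. Hence $\phi$ is strictly convex.

Spread mass $1/2$ uniformly on $A$, with label 0. Spread mass $2h_j$ uniformly on each $O_c$ of stage $j$, and spread the remaining mass uniformly on $[2,3]^2$, all with label 1. This law has a density and Bayes error zero. The label-0 part has density at most one.

*Failure of the query-second rule.* Let $x\in A$ lie in the stage-$j$ facet of $a_{c,u}$, so that $D_{\psi_j}(y,x)=\psi_j(y)-a_{c,u}(y)$. For $i<j$, the function $\psi_i$ is affine near the whole stage-$j$ disc containing $x$. Therefore

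$$O_c\subseteq\{y:D_\phi(y,x)\le\epsilon_jt_j\}\subseteq\{g_j-a_{c,u}\le t_j\}.$$

Take $n=n_j$. The number of sample points in $O_c$ is binomial with mean at least $2k$. The number of label-0 points in the set on the right is binomial with mean at most $k/4$. So, with probability tending to one uniformly in $x\in A$, all $k$ neighbors lie in that set and fewer than half have label 0. The expected error is at least $1/2-o(1)$.

*The query-first rule.* The function $\phi$ is smooth, strictly convex and grows quadratically. Its conjugate $\phi^*$ is therefore finite, strictly convex and $C^1$, and $\nabla\phi$ is a homeomorphism. Since

$$D_{\phi^*}(\nabla\phi(x),\nabla\phi(y))=D_\phi(y,x),$$

the query-first rule for $\phi^*$ makes the same errors on the features $\nabla\phi(X)$. ∎

### A.5 Proof of Theorem 3

We use Stone's lemma in the following form.

**Lemma 5** (after Stone, 1977). *There is $\gamma=\gamma(d)$ such that, for every $M\succeq0$, every $m\ge1$ and every finite set of points with generic keys, each point is among the $m$ nearest neighbors of at most $\gamma m$ others.*

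*Proof.* Apply $M^{1/2}$ and move the given point to the origin. Cover $\mathbb R^d\setminus\{0\}$ by finitely many cones within which all angles are less than $\pi/3$. If $x,x'$ lie in one cone and $\|x'\|\le\|x\|$, then $\|x-x'\|<\|x\|$. So at most $m$ points of each cone have the given point as a neighbor. Points mapped to the origin are handled in the same way, using the two sides of the given point's key. ∎

Fix a class and $\epsilon>0$. Choose a bounded uniformly continuous $g$ with $\int|\eta-g|\,d\mu\le\epsilon$. Choose $0<\rho\le1$ such that $|g(x)-g(y)|\le\epsilon$ whenever $\|x-y\|\le\rho$.

Among the $k$ other sample points nearest to $X_i$ in $d_M$, let $f_i(M)$ count those with $Y_l\ne Y_i$ and $\|X_l-X_i\|>\rho$. Put

$$F_M=\frac1{nk}\sum_if_i(M).$$

**Lemma 6.** *If $\mu$ has bounded support, then $F_{\hat M}\to0$ in probability.*

*Proof.* Let $r_n=\max_{i\to j}\|X_i-X_j\|$. The support of each class can be covered by finitely many arbitrarily small balls, each of positive mass for that class. W.h.p. each ball contains more than $k$ points of the class. Hence $r_n\to0$ in probability.

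Replace $\hat M$ by $\hat M+I$. The first sum in (3) grows by at most $nkr_n^2$. The argument of a hinge changes by $\|X_i-X_j\|^2-\|X_i-X_l\|^2\le r_n^2$.

If this change is positive, then $l$ is among the $k$ Euclidean neighbors of $i$ in the set formed by $l$ and the class of $i$. By Lemma 5, each $l$ has $O(k)$ such indices $i$. So only $O(nk^2)$ hinges increase.

Let $T$ count the triples in (3) with $\|X_i-X_l\|>\rho$ and $d_{\hat M}(X_i,X_l)\le d_{\hat M}(X_i,X_j)$. Each such hinge is at least $1$. Once $r_n^2\le\rho^2/2$, it decreases by at least $\rho^2/2$. Near-optimality of $\hat M$ gives

$$\alpha\rho^2T/2\le1+O(nk^2r_n^2),$$

so $T=o_P(nk^2)$.

If $l$ is the $m$-th neighbor of $i$, then at least $k-m+1$ targets of $i$ are no closer than $l$. The points counted by $f_i$ occupy distinct positions $m\le k$. Hence $T\ge\sum_if_i(\hat M)^2/2$, and Cauchy–Schwarz gives $F_{\hat M}^2\le2T/(nk^2)$. ∎

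**Lemma 7.** *For every $\mu$ and every data-dependent $\hat M\succeq0$,*

$$\int|\eta_n-\eta|\,d\mu\le F_{\hat M}+(\gamma+2)\epsilon+o_P(1),$$

*where the integral also averages over the key of the query.*

*Proof.* *Step 1: polynomially many matrices.* Draw a pool of $n^3$ independent points from $\mu$, with empirical law $\nu$. Draw the $n$ training features from the pool with replacement, and then draw their labels and keys afresh.

With probability at least $1-1/n$, no pool index repeats. Given this event, the sample has the required law and the unused pool points are independent of it. So it suffices to bound $G_{\hat M}$, where $G_M=\int|\eta_n-\eta|\,d\nu$ is computed with $d_M$.

Condition on the pool. The training sample is now i.i.d. with feature law $\nu$. Both $F_M$ and $G_M$ depend on $M$ only through the signs of $d_M(x,y)-d_M(x,z)$ for pool points $x,y,z$. These are at most $n^9$ linear forms in at most $d^2$ variables. They have at most $n^A$ sign patterns, where $A=A(d)$.

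*Step 2: expectations for a fixed $M$.* Let $(X,Y)$ be a fresh example with $X\sim\nu$. Conditioning on the features and keys gives

$$\mathbb EG_M\le k^{-1/2}+\mathbb E\,\frac1k\sum_{l\in N(X)}|\eta(X_l)-\eta(X)|.$$

By exchangeability and Lemma 5,

$$\mathbb E\,\frac1k\sum_{l\in N(X)}|\eta-g|(X_l)\le\gamma\int|\eta-g|\,d\nu.$$

So the neighbors within distance $\rho$ of $X$ contribute at most $\epsilon+(\gamma+1)\int|\eta-g|\,d\nu$.

For the other neighbors, use $|\eta(X_l)-\eta(X)|\le\Pr(Y_l\ne Y\mid X_l,X)$. Deleting one training point changes at most one neighbor, so their contribution is at most $\mathbb EF_M+1/k$. Uniformly in $M$, we obtain

$$\mathbb EG_M\le\mathbb EF_M+(\gamma+2)\epsilon+o_P(1).\tag{7}$$

*Step 3: concentration.* We use the following consequence of the martingale inequality of Burkholder (1966). Let $q\ge2$, and suppose that resampling any one of $n$ independent inputs changes a statistic by at most $\delta$ in $L^q$. Then the statistic is within $C_q\sqrt n\,\delta$ of its mean in $L^q$.

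By Lemma 5, replacing one example changes $F_M$ by at most $(1+2\gamma)/n$. It changes $\eta_n$ by at most $1/k$, and only at queries that have the old or the new example as a neighbor.

Let $V$ be the mass of the queries that have example 1 as a neighbor. For an integer $q$, the moment $\mathbb EV^q$ is the probability that $q$ fresh queries all have it as a neighbor. In that case, each of them has example 1 among its $k+q$ nearest neighbors in the combined set of $n+q$ points. At most $\gamma(k+q)$ points have this property. By exchangeability,

$$\mathbb EV^q\le\big(\gamma(k+q)/n\big)^q.$$

So $\delta=O_q(1/n)$ for both statistics, and both are within $O_q(n^{-1/2})$ of their means in $L^q$. Take $q>2A$. Markov's inequality and a union bound over the sign patterns show that both deviations tend to zero in probability, uniformly in $M$. Combining this with (7) proves the lemma. ∎

Theorem 3 follows from Lemmas 6 and 7, since $\epsilon$ is arbitrary. ∎

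### A.6 Proof of Theorem 4

*The distribution.* Put $H_0=n_0=1$. For $s\ge1$, define

$$R_s=H_{s-1}+2,\qquad q_s=\frac{2^{-s}}{100}\min\Big\{\tau(2s+1+R_s),\frac1{n_{s-1}}\Big\},\qquad D_s=\frac s{q_s},\qquad H_s=R_s+D_s.$$

Choose $n_s>n_{s-1}$ so large that $h_s=k_{n_s}/n_s$ satisfies

$$10h_s\le\min\{q_s\,\tau(2s+H_s),\ 1/H_s,\ n_{s-1}^{-5}\}.$$

Stage $s$ consists of three atoms.

| Atom | Location | Label | Mass |
|---|---|---|---|
| $w_s$ | $(2s+n_s^{-5},\,R_s)$ | 0 | $q_s$ |
| $z_s$ | $(2s,\,H_s)$ | 1 | $h_s/2$ |
| $z_s'$ | $(2s,\,R_s-1)$ | 1 | $2h_s$ |

An atom $x$ of stage $s$ has mass at most $2^{-s}\tau(\|x\|)/100$. All the atoms together have mass at most $0.02$.

Spread mass $1/4$ uniformly on the segment $[0,1]\times\{1\}$, with label 1. Spread the remaining mass, at least $0.73$, uniformly on $[0,1]\times\{0\}$, with label 0. The tail bound holds and the Bayes error is zero.

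Take $n=n_s$ and $h=h_s$, and let $s\to\infty$. W.h.p., the sample has the following properties.

- No atom of a later stage appears.
- The atom $z_s$ appears between $k/3$ and $2k/3$ times, and $z_s'$ appears between $k+1$ and $3k$ times.
- The atom $w_s$ and every atom of an earlier stage appear more than $k$ times.
- Every point on a segment has all its targets on that segment, within distance $1/2$.
- Points on the same segment are at least $n^{-3}$ apart.

The targets of a copy of $z_s$ are then the other copies of $z_s$ and at least $k/3$ copies of $z_s'$. The targets of any other atom are copies of that atom.

*Step 1: the optimal loss is $O_P(nk^2)$.* Consider $M_0=\operatorname{diag}(h^{-2},0)$. Let $i$ be a point on a segment, with Euclidean target radius $r_i$. Let $m_i$ count the points of the other segment within horizontal distance $h+r_i$. The terms of (3) with first index $i$ sum to at most

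$$k(r_i/h)^2+\alpha k\big(1+(r_i/h)^2\big)m_i.$$

Condition on the numbers of points on the two segments, both of order $n$. A binomial tail bound gives $\mathbb E(r_i/h)^3=O(1)$, and $\mathbb E[m_i\mid r_i]\le2n(h+r_i)$. So the segments contribute $O_P(nk^2)$.

Every atom is at $d_{M_0}$-distance zero from its targets. Its hinges therefore vanish unless a point of the other label lies at horizontal distance less than $h$. This happens only between $w_s$ and $\{z_s,z_s'\}$, which gives $O(nk^2)$ hinges of size at most one. Hence

$$\mathcal L(\hat M)=O_P(nk^2).\tag{8}$$

Write $a=\hat M_{11}$ and $b=\hat M_{22}$. Below we use the triangle inequality for $\sqrt{d_{\hat M}}$, which accounts for the off-diagonal entry.

*Step 2: $b\to0$ in probability.* The first sum in (3) is at least $an^{-6}$. So (8) gives $a=O_P(n^9)$, and $\sqrt a\,n^{-5}\to0$. This settles the case $\sqrt b\le2\sqrt a\,n^{-5}$.

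Otherwise,

$$d_{\hat M}(z_s,w_s)\le b\,(D_s+1/2)^2,\qquad d_{\hat M}(z_s,z_s')=b\,(D_s+1)^2.$$

Each triple located at $(z_s,z_s',w_s)$ then has hinge at least $bD_s$. W.h.p. there are at least $(k/3)^2nq_s/2$ such triples. Thus $\mathcal L(\hat M)\ge\alpha bs\,nk^2/18$, and (8) gives $b=O_P(1/s)$.

*Step 3: $a^{-1/2}=O_P(h)$.* Fix a large constant $K$. W.h.p., at least $Knk/4$ pairs of points on opposite segments have horizontal distance at most $Kh$. Suppose that $\sqrt a\le1/(4Kh)$ and $\sqrt b\le1/4$. Then each such pair has $d_{\hat M}\le1/4$ and contributes $k$ hinges of size at least $3/4$. This gives $\mathcal L(\hat M)\ge3\alpha Knk^2/16$. By (8) and Step 2, the limit superior of $\Pr(\sqrt a\le1/(4Kh))$ tends to zero as $K\to\infty$.

*Step 4: the upper segment is misclassified.* Steps 2 and 3 give $\sqrt{b/a}=o_P(h)$. Fix a query $(x,1)$ with $0<x<1$. Its normalized distance $\sqrt{d_{\hat M}/a}$ to a sample point differs from the horizontal distance by at most $\sqrt{b/a}$ times the vertical distance.

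This difference is $o_P(h)$ for points on the segments. It is $o_P(hH_s)=o_P(1)$ for the atoms, whose horizontal distance is at least one.

W.h.p., more than $k$ points on the segments lie within horizontal distance $0.6h$, since their mean number exceeds $1.17k$. So all $k$ neighbors have normalized distance at most $0.7h$, and none is an atom. The number of points on the upper segment within horizontal distance $0.7h$ has mean $0.35k$, so w.h.p. it is less than $k/2$. The prediction is therefore 0.

The upper segment has mass $1/4$ and label 1. By dominated convergence, the expected error at $n_s$ is at least $1/4-o(1)$. ∎
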